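# A short proof of the performance guarantee for hierarchical clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dasgupta and Long proved that every finite set of points in a metric space has a hierarchical clustering whose maximum cluster radius is within a factor of eight of optimal, for all numbers of clusters at once. We prove this in two short lemmas, with no farthest-first traversal, no nets, and no sequence of scales. The points are read in any order and joined into a tree by a single rule, which Brehm and Hardering used earlier in computational topology. The edges are then deleted, longest first. The same argument covers the diameter cost, recovers the randomized factor $2e$, and extends the theorem to weighted points.

*Key words:* Hierarchical clustering, $k$-center, cover tree

## 1 Introduction

A *$k$-clustering* of $n$ data points is a partition of them into $k$ nonempty clusters. A *hierarchical clustering* provides a $k$-clustering for each $k = 1, \ldots, n$, each obtained from the one before by splitting a single cluster in two.

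The nesting requirement has a price. Consider the points $0, 2, 3, 5$ on the real line, and suppose that we want clusters of small radius. The best 3-clustering puts $2$ and $3$ together, while the best 2-clustering separates them, so no hierarchy contains both. How much must be given up to serve every $k$? Dasgupta and Long [8] showed that a constant factor is enough.

**Theorem 1** *Any $n$ points in a metric space have a hierarchical clustering such that, for every $k$, the largest cluster radius in its $k$-clustering is at most eight times the best achievable with $k$ clusters. The same hierarchy has this property for diameter in place of radius, and it can be found in $O(n^2)$ time.*

**Remark** Our clusters contain their own centers, while the competing clusters may be centered anywhere in the metric space. The theorem therefore holds under any of the usual conventions about centers.

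The purpose of this paper is to give a simpler proof. Take the points in any order. Join each to the closest earlier point whose own edge is more than twice as long as the new edge would be, treating the first point as if its edge were infinite. To get $k$ clusters, delete the $k-1$ longest edges. The whole analysis consists of Lemmas 4 and 5, and it uses no outside results.

A change to one line of the algorithm gives the second guarantee of [8].

**Theorem 2** *A randomized $O(n^2)$-time algorithm finds a hierarchical clustering in which, for every $k$, the expected largest radius of the $k$-clustering is at most $2e$ times optimal. The same holds for diameter.*

Because the order of the points is free, it can be put to other uses. Sorting by weight gives a generalization of Theorem 1.

**Theorem 3** *Give each data point a positive weight, and let the cost of a clustering be the largest product of a point's weight and its distance to the center of its cluster. A hierarchical clustering within a factor of eight of optimal for every $k$ can still be found in $O(n^2)$ time.*

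The tree itself is not new. It is essentially the simplified form of the cover tree [2] that Brehm and Hardering [4, Section 3.3] introduced for approximating persistent homology. They observe that its edge lengths halve and that its points are well separated. These facts are the counterparts of our two lemmas, and the factor of eight could also be extracted from their estimates. As far as we know, the connection with Theorem 1 has not been made before. Our contribution is to make it, with a direct analysis of deleting the longest edges, and to supply the randomized and weighted versions and a tight example.

## 2 Earlier proofs of the guarantee

The proofs of Theorem 1 that we know of follow three routes.

(1) *Traversal and levels.* Dasgupta and Long [8] order the points by the farthest-first traversal of González [10] and group them into geometrically spaced levels. Each point then receives a parent at a coarser level. The analysis compares the hierarchy with the levels, the levels with the traversal, and the traversal with the optimum.

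(2) *Nested nets.* The doubling algorithm of Charikar, Chekuri, Feder and Motwani [5] repeatedly thins a set of centers to a maximal well-separated subset, doubling the separation each time. Das and Kenyon-Mathieu [7] showed that the result is essentially that of [8]. Schmidt and Sohler [15, Section 2] give a compact version of the proof. One fixes a starting scale, builds a net at every scale, and composes the maps between successive nets. One then finds the scale that corresponds to a given $k$, and fills in the values of $k$ that were skipped.

(3) *Nesting good clusterings.* Lin, Nagarajan, Rajaraman and Williamson [12] start from good clusterings for all $k$, select some with geometrically increasing costs, and modify them so that they nest. Skipped values of $k$ must again be filled in. If running time is ignored, the constant improves to $3 + 2\sqrt{2}$, as shown by Arutyunova and Röglin [1] and, for radius, by Bock [3].

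Each route sets up a sequence of scales and then translates between scales and numbers of clusters. Trees with geometric decay but no explicit levels are also used in proximity search [6,9], where they are derived from an exact or approximate farthest-first traversal.

Our proof of Theorem 1 keeps two elementary steps from routes (1) and (2), a counting argument and a geometric series. It applies both directly to the edges of one tree. No auxiliary ordering, net or clustering is computed, and every $k$ is treated in the same way.

We need only two pieces of notation. Let $D_k$ be the smallest possible value of the largest cluster diameter in a $k$-clustering. Let $r_k$ be the infimum, over $k$-clusterings and choices of centers, of the largest distance from a point to the center of its cluster. By the triangle inequality,

$$D_k \le 2 r_k .$$

## 3 A one-pass algorithm for hierarchical clustering

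### 3.1 From a tree to a hierarchy

Number the data points $1, \ldots, n$ arbitrarily, and write $d$ for the metric. Giving each $i > 1$ a *parent* $\pi(i) < i$ defines a tree rooted at point 1. We call $(i, \pi(i))$ the *edge of $i$*, and denote its length by $\ell_i$.

Delete the edges one at a time, longest first, breaking ties arbitrarily. Let $\mathbb{C}_k$ be the set of connected components after $k-1$ deletions. Each deletion splits one component in two, so $\mathbb{C}_1, \ldots, \mathbb{C}_n$ is a hierarchical clustering. Single linkage arises in just this way from a minimum spanning tree [11].

### 3.2 Choosing the parents

The obvious parent for $i$ is the closest earlier point. This keeps edges short, but many short edges can add up to a wide cluster, as when evenly spaced points on a line are read from left to right. We therefore require each edge to be less than half as long as the edge above it, and take the closest parent that allows this. Figure 1 gives the complete algorithm. Point 1 is always eligible, so a parent always exists.

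```
Input: points 1, ..., n, in any order, with a metric d.

Set ℓ_1 = ∞.

For i = 2, ..., n
  Call j < i eligible for i if 2 d(i,j) < ℓ_j.
  Let π(i) be a closest eligible point, and let ℓ_i = d(i, π(i)).

Delete the edges (i, π(i)) one at a time, longest first.
The k-clustering is the set of components after k − 1 deletions.
```

Fig. 1. The hierarchical clustering algorithm.

### 3.3 The performance guarantee

Fix any $k \in \{1, \ldots, n\}$, and write $D = D_k$.

**Lemma 4** *After $k-1$ deletions, every remaining edge has length at most $2D$.*

PROOF. Partition the data into $k$ groups of diameter at most $D$. Call a point $j$ *long* if $\ell_j > 2D$. If $j$ is long and $i > j$ lies in the same group, then

$$2\,d(i,j) \;\le\; 2D \;<\; \ell_j .$$

So $j$ is eligible for $i$, which gives $\ell_i \le d(i,j) \le D$, and $i$ is not long. Each group therefore contains at most one long point. Point 1 is long and has no edge of its own, so at most $k-1$ edges are longer than $2D$. All of these are deleted. ∎

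**Lemma 5** *Every cluster of $\mathbb{C}_k$ lies within distance $4D$ of one of its points.*

PROOF. A cluster is a subtree. Let $c$ be its top point, and follow the path down from $c$ to any other point $i$ of the cluster. The first edge has length at most $2D$, by Lemma 4. Each later edge is less than half as long as the one before, by eligibility. Hence

$$d(c,i) \;\le\; 2D \left(1 + \tfrac12 + \tfrac14 + \cdots\right) \;=\; 4D. \qquad ∎$$

The clusters of $\mathbb{C}_k$ thus have radius at most $4D_k \le 8r_k$ and diameter at most $8D_k$. The algorithm examines each pair of points once and sorts $n-1$ numbers, which takes $O(n^2)$ time. This proves Theorem 1.

### 3.4 A randomized variant

For Theorem 2 we use a randomly shifted geometric grid. This device is taken from [5,8], and appeared earlier in scheduling [13].

Draw $U$ uniformly from $[0,1)$. For $t > 0$, let $g(t)$ be the smallest number of the form $e^{m+U}$, with $m$ an integer, that is at least $t$. Put $g(0) = 0$. Then $g$ is nondecreasing, $g(t) \ge t$, and $g(g(t)) = g(t)$. In Figure 1, replace the eligibility test by

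$$g(d(i,j)) < \ell_j .$$

**Lemma 6** *With this test, and with each cluster centered at its top point, the largest radius in $\mathbb{C}_k$ has expectation at most $eD$.*

PROOF. Repeat the proof of Lemma 4, now calling $j$ long if $\ell_j > g(D)$. A later point $i$ in the same group has $g(d(i,j)) \le g(D) < \ell_j$, so $\ell_i \le D$ and $i$ is not long. As before, every remaining edge has $\ell_i \le g(D)$, and hence $g(\ell_i) \le g(D)$.

If $j = \pi(i)$ is not the root, then $g(\ell_i) < \ell_j \le g(\ell_j)$. Distinct positive values of $g$ differ by a factor of at least $e$, so $g(\ell_i) \le g(\ell_j)/e$. Every path down from the top of a cluster therefore has length at most

$$g(D)\left(1 + e^{-1} + e^{-2} + \cdots\right) \;=\; \frac{e}{e-1}\, g(D).$$

If $D = 0$, this is zero. Otherwise $\ln(g(D)/D)$ is the fractional part of $U - \ln D$, which is uniform on $[0,1)$. Thus $\mathbf{E}\,g(D) = D\int_0^1 e^u\,du = (e-1)D$, and the lemma follows. ∎

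The expected largest radius is at most $eD_k \le 2e\,r_k$, and the expected largest diameter is at most $2eD_k$. This proves Theorem 2.

### 3.5 Weighted points

For Theorem 3 we take heavier points first, as Plesník [14] does for a single value of $k$. Number the points so that their weights satisfy $w_1 \ge \cdots \ge w_n$. Run the algorithm of Figure 1 with $d(i,j)$ replaced throughout by $w_i\,d(i,j)$, for $j < i$. Center each cluster at its top point.

**Lemma 7** *If some $k$-clustering has weighted cost $r$, then $\mathbb{C}_k$ has weighted cost at most $8r$.*

PROOF. If $j < i$ share a center $\mu$ in the given clustering, then

$$w_i\,d(i,j) \;\le\; w_i\,d(i,\mu) + w_j\,d(j,\mu) \;\le\; 2r .$$

The proof of Lemma 4 used only such a bound on pairs within a group. It therefore applies with $D = 2r$, and every remaining edge has $\ell_i \le 4r$.

Let $i = i_0, i_1, \ldots, i_m = c$ be the path from a point up to the top of its cluster in $\mathbb{C}_k$. Every point on this path has weight at least $w_i$, so

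$$w_i\,d(i,c) \;\le\; \sum_{t<m} w_{i_t}\,d(i_t,i_{t+1}) \;=\; \sum_{t<m} \ell_{i_t} \;\le\; 4r\left(1 + \tfrac12 + \cdots\right) \;=\; 8r. \qquad ∎$$

This proves Theorem 3.

## 4 Worst-case performance of the algorithm

The factor of eight is known to be tight for the algorithms of [5,8] under the diameter cost [7]. It is also tight for the algorithm of Figure 1, so the short analysis gives nothing away.

Fix an integer $m \ge 1$ and a number $0 < q < 1/2$. For $1 \le t \le m$, let $a_t = 2(1 + q + \cdots + q^{t-1})$. Form a comb by attaching a segment of length one to the real line at each of the $2m$ points $\pm a_t$, and measure distance along the comb. The data are the *spine* points

$$0,\; a_1, \ldots, a_m,\; -a_1, \ldots, -a_m,$$

in this order, followed by the $2m$ *tips* of the segments. Take $k = 2m+1$.

For each nonzero spine point, the closest earlier point is its neighbor in the direction of $0$, and that neighbor is eligible because $q < 1/2$. The spine thus becomes a path whose edges have length at most 2.

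A tip is at distance at least 1 from every nonzero spine point, so none of these is eligible for it. It is at distance more than 2 from $0$ and from every other tip. The $k-1$ longest edges are therefore exactly the edges of the tips. The whole spine is then a cluster of $\mathbb{C}_k$, with diameter $2a_m$ and radius at least $a_m$.

On the other hand, we can pair each tip with the base of its segment and leave $0$ alone. This gives $k$ clusters of diameter at most 1 and, with centers at the midpoints of the segments, radius at most $1/2$. Under either cost the ratio is at least $2a_m$, which tends to 8 as $m \to \infty$ and $q \to 1/2$.

## 5 Practical issues and open questions

### 5.1 Data that arrive over time

The algorithm stores one parent and one length per point, and never revises either. A new point simply becomes a leaf. Theorem 1 therefore holds after every arrival, with no advance knowledge of $n$ or of the range of distances.

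### 5.2 The constant

With unlimited computation, the best possible factor is $3 + 2\sqrt{2}$, both for diameter and for radius with unrestricted centers [1]. We do not know whether a deterministic polynomial-time algorithm can guarantee a constant below eight.

### 5.3 Other cost functions

Constant-factor hierarchies also exist for the $k$-median cost [12]. Can one be obtained by cutting a tree that is built by an equally simple rule?
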